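# When Is a Closed Form the Gradient of a Program? A Dichotomy at Higher Simple Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pullback language of Mak and Ong, reverse-mode automatic differentiation turns a real-valued program into a closed differential 1-form. We ask whether every closed 1-form written in the language arises in this way. We work in convenient vector spaces, at argument types without duals, with smooth primitives that include the polynomials and are closed under composition, differentiation and integration. At Euclidean types the answer is then yes. We show that it remains yes at all higher types, and for forms of every positive degree, provided that no nonzero primitive vanishes on a nonempty open set. If some nonzero primitive does, and sine is a primitive, the answer is no at every type containing an arrow: closed 1-forms modulo gradients of programs form an infinite-dimensional space. So the Poincaré lemma holds inside the language for polynomial or real-analytic primitives, and fails when all smooth functions are primitives.

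## 1 Introduction

*Reverse-mode automatic differentiation* (AD) can be described as the pullback of differential 1-forms. Mak and Ong [12] built a higher-order language on this description. It has a type $\Omega\sigma$ of 1-forms on each type $\sigma$, and it obtains the gradient of a program $P:\sigma\Rightarrow\mathsf R$ by pulling back the constant form on $\mathsf R$.

The type $\Omega\sigma$ also contains terms that are not gradients. A gradient must be *closed*, that is, have a symmetric derivative. Conversely, the Poincaré lemma gives every closed 1-form $\omega$ the smooth potential

$$F(x)=\int_0^1\omega(tx)(x)\,dt. \tag{1}$$

On $\mathbb R^n$, this is a program as soon as the primitives are closed under integration. At a function type, formula (1) may call its argument at a continuum of points, and the language has no construct for doing so.

*If a 1-form written in the language is closed, is it the gradient of something written in the language?* This asks for the image of reverse-mode AD at higher types. The answer depends on the primitives, and adding primitives can change it from yes to no.

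**Contributions.** Call a type *simple* if it contains no dual. Primitives always include the polynomials and are closed under composition and differentiation. They have *unique continuation* if no nonzero primitive vanishes on a nonempty open set.

In Section 2 we show that, for simple $\sigma$, the terms of type $\Omega\sigma$ denote exactly the gradients of programs in which some occurrences of the argument are held constant. These forms are the degree-one part of a definable de Rham complex, with cohomology $H^p(\sigma)$.

In Section 3 we assume unique continuation and compute $H^p(\sigma)$, for product-free simple $\sigma$, as a direct limit of the groups $H^p(\mathsf R^n)$. If the primitives are also closed under integration, then $H^p(\sigma)=0$ for all simple $\sigma$ and all $p\ge1$ (Theorem 3.8). At product-free types, a potential of a closed 1-form is obtained by changing only the outermost primitive of a normal form (Corollary 3.9).

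In Section 4 we assume that the primitives contain sine, are closed under integration, and lack unique continuation. We construct smooth functionals on $\mathsf R\Rightarrow\mathsf R$ whose gradients are pullbacks along six calls to the argument, but which are not continuous functions of any finite number of adaptive calls. Hence $H^1(\sigma)$ is infinite-dimensional for every simple $\sigma$ containing an arrow (Theorem 4.4).

Section 5 discusses earlier work and Section 6 concludes. Proofs that do not follow their statements are in the Appendix.

## 2 Definable Differential Forms

### 2.1 The Language and Its Model

Fix a class $\mathcal F$ of smooth functions $\mathbb R^n\to\mathbb R$, for $n\ge0$, called *primitives*. We always assume that $\mathcal F$ contains the real polynomials and is closed under composition and partial derivatives. We call $\mathcal F$ *integration-closed* if $g\in\mathcal F$ implies $\int_0^1g(-,t)\,dt\in\mathcal F$. By rescaling, it is then closed under $\int_0^z g(-,t)\,dt$ with $z$ a variable.

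**Example 2.1.** The polynomials and the real-analytic functions are integration-closed and have unique continuation. The class generated by the polynomials, $\exp$, $\sin$ and $\tanh$ has unique continuation. The class of all smooth functions is integration-closed and lacks unique continuation.

The types of [12] are
$$\sigma::=\mathsf R\mid\sigma\times\sigma\mid\sigma\Rightarrow\sigma\mid\sigma^*,\qquad\text{with }\ \Omega\sigma:=\sigma\Rightarrow\sigma^*.$$
We interpret them as convenient vector spaces, the concrete model given in [12]. Thus $[\![\sigma\Rightarrow\tau]\!]$ is the space of smooth maps, and $[\![\sigma^*]\!]$ is the space of bounded linear functionals. Equality of terms below means equality of denotations.

A term is *plain* if it belongs to the simply-typed λ-calculus over simple types, with pairs and a constant for each primitive. A *program* is a map denoted by a plain term without free variables. The full language adds the following constructs.

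- Zero, sums, Jacobians of primitives, and constant covectors $\mathbf r^*:(\mathsf R^n)^*$.
- The *dual map*, which sends a covector $\xi$ to $\xi\circ h$, for an abstraction $h$ that is linear.
- The *pullback* $(\Omega\,h)\cdot\omega$, which denotes $a\mapsto\omega(h\,a)\circ Dh(a)$.

There is no construct that applies a covector to a vector. We abbreviate
$$\mathsf{pb}\,h\,a\,\xi:=\big((\Omega\,\lambda y.h\,y)\cdot(\lambda z.\xi)\big)\,a,$$
which denotes $\xi\circ Dh(a)$.

We use the following facts from [10, 2.13, 3.12, 3.13, 3.18, 4.11, 5.18].

- **(C1)** Convenient vector spaces and smooth maps form a cartesian closed category, and differentiation is smooth.
- **(C2)** Smooth maps are continuous for the $c^\infty$-topology, the final topology of the smooth curves. On a Fréchet space this is the usual topology.
- **(C3)** Let $J_n,J:E\to E$ be bounded linear maps such that $\{n(J_n-J)x\}_n$ is bounded for each $x$. Then $J_n\to J$ in the $c^\infty$-topology of $C^\infty(E,E)$. This combines uniform boundedness with the convergence of Mackey-convergent sequences.

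All topological terms refer to the $c^\infty$-topology.

### 2.2 The Definable de Rham Complex

A *$p$-form* on a convenient space $E$ is a smooth map $E\times E^p\to\mathbb R$ that is multilinear and alternating in the last $p$ arguments. Its exterior derivative is
$$d\omega(x)(v_0,\dots,v_p)=\sum_i(-1)^i\,\partial_{v_i}\omega(x)(v_0,\dots,\widehat{v_i},\dots,v_p).$$
It is *closed* if $d\omega=0$. For smooth $K:E^{p+1}\to\mathbb R$, define the $p$-form
$$\operatorname{Alt}K(x)(v_1,\dots,v_p)=\sum_{\pi\in S_p}\operatorname{sgn}(\pi)\,
\partial_{\varepsilon_1}\!\cdots\partial_{\varepsilon_p}\Big|_{0}
K(x,x+\varepsilon_1v_{\pi1},\dots,x+\varepsilon_pv_{\pi p}).$$
Up to normalisation, this is the classical map from Alexander–Spanier cochains to forms [4]. It satisfies:

- **(A1)** If $K(x_0,\dots,x_p)=P_0(x_0)\cdots P_p(x_p)$, then $\operatorname{Alt}K=P_0\,dP_1\wedge\dots\wedge dP_p$.
- **(A2)** $h^*\operatorname{Alt}K=\operatorname{Alt}(K\circ h^{p+1})$ for smooth $h$, where $h^{p+1}=h\times\dots\times h$.
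- **(A3)** $d\operatorname{Alt}K=\operatorname{Alt}K^+$, where $K^+(x_0,\dots,x_{p+1})=K(x_1,\dots,x_{p+1})$.

The first is immediate and the second is the chain rule. For the third, a derivative along the diagonal is the sum of the derivatives in the $p+1$ slots. A second derivative in any of the slots $1,\dots,p$ is symmetric and cancels under alternation. Only the derivative in slot $0$ remains.

**Definition 2.2.** For simple $\sigma$, let $\mathcal A^p(\sigma)$ be the space of forms $\operatorname{Alt}K$ with $K:\sigma^{p+1}\to\mathsf R$ a program. By (A3) these spaces form a complex. Its cohomology is $H^p(\sigma)$.

By (A2), pullback along a program is a map of these complexes. The programs $\mathsf R^n\to\mathsf R$ are the primitives, by normalisation. So (A1) shows that $\mathcal A^p(\mathsf R^n)$ consists of the forms with coefficients in $\mathcal F$.

In degrees zero and one, the complex is exactly what the full language defines.

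**Proposition 2.3.** *Let $\sigma$ be simple. Among terms of the full language without free variables, those of type $\sigma\Rightarrow\mathsf R$ denote exactly $\mathcal A^0(\sigma)$, and those of type $\Omega\sigma$ denote exactly $\mathcal A^1(\sigma)$.*

For $p=1$, $\operatorname{Alt}K$ is the gradient of $K(x,x)$ with the first $x$ held constant, as by the `stop_gradient` operation of AD libraries. Our question is whether $H^1(\sigma)=0$.

**Example 2.4.** On $\mathsf R\Rightarrow\mathsf R$, let $K(f_0,f_1)=f_1(f_0(0))+f_0(f_1(0))$. Then
$$\operatorname{Alt}K(f)(v)=v(f(0))+f'(f(0))\,v(0).$$
This form is closed. Formula (1) presents its potential as
$$\int_0^1\big(f(tf(0))+t\,f'(tf(0))f(0)\big)\,dt,$$
which calls $f$ along a whole segment. Here the integral collapses to the program $f(f(0))$.

**Remark 2.5.** The restriction to simple argument types is needed. Put $e=\lambda x.\,\mathsf{pb}\,(\lambda y.x\cdot y)\,0\,1^*$ and $c=\lambda\zeta.\,\mathsf{pb}\,e\,0\,\zeta$. The term $\lambda\xi.\,\mathsf{pb}\,c\,0\,\xi$ of type $\Omega(\mathsf R^{**})$ denotes the differential of $\xi\mapsto\xi(1^*)^2/2$. But the logical relation in Appendix A.1 shows that every definable function $\mathsf R^{**}\to\mathsf R$ is constant.

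## 3 A Definable Poincaré Lemma

Formula (1) scales the argument, and this moves the points at which the argument is called. We use a different homotopy. It keeps every call and its result fixed, and scales only the derivatives that pass through the calls.

### 3.1 Normal Forms and Calls

A simple type is *curried* if it contains no product. It then has the form $\rho_1\Rightarrow\dots\Rightarrow\rho_k\Rightarrow\mathsf R$ with $k\ge0$. Write $\sigma\lhd\tau$ if there are programs $e:\sigma\to\tau$ and $r:\tau\to\sigma$ with $r\circ e=\mathrm{id}$. In that case $r^*$ embeds $H^p(\sigma)$ in $H^p(\tau)$.

**Lemma 3.1 (Retracts).** *Every simple type $\sigma$ satisfies $\sigma\lhd\tau$ for some curried $\tau$. If $\sigma$ contains an arrow, then $(\mathsf R\Rightarrow\mathsf R)\lhd\sigma$.*

Fix a curried type $\sigma$ and variables $\Phi_0,\Phi_1,\ldots:\sigma$, which we call *oracles*. By normalisation and the subformula property, every program $\sigma^{p+1}\to\mathsf R$ is denoted by a *normal term*
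$$M::=g(M,\dots,M)\mid y\,N_1\cdots N_l\mid\Phi_j\,N_1\cdots N_k,\qquad N::=\lambda\vec z.M,$$
whose free variables are among $\Phi_0,\dots,\Phi_p$. Here $g\in\mathcal F$, each $M$ has type $\mathsf R$, and $y$ ranges over the other variables, all of curried type.

A subterm $\Phi_j\vec N$ is a *call*. The *depth* of a term is the greatest number of nested calls in it. We write $M^{[j]}$ for $M$ with every oracle renamed to $\Phi_j$.

If the only free variables of a normal term $K$ are oracles, we can compose its outer primitives and write
$$K=G(M_1,\dots,M_n),\qquad G\in\mathcal F,\qquad M_i=\Phi_{j(i)}\vec N_i. \tag{2}$$
Put $q_i(\Phi)=M_i(\Phi,\dots,\Phi)$. Let $Q_\sigma$ be the set of all functions $[\![\sigma]\!]\to\mathbb R$ denoted by calls whose only free variable is a single oracle. Thus $q_i\in Q_\sigma$.

A term is *first-order* if it is normal, its oracles take only real arguments, and its other free variables are real. It then has no bound variables. Its oracles, written $\phi_j$, range over a Fréchet space $C^\infty(\mathbb R^m)$.

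### 3.2 Divide: Unfolding to First Order

A call under a binder stands for infinitely many calls. We reduce to finitely many by restricting the oracle.

Let $\rho=\rho_1\Rightarrow\dots\Rightarrow\rho_k\Rightarrow\mathsf R$ be curried, and identify $[\![\rho]\!]$ with $C^\infty(Y)$ for $Y=\prod_i[\![\rho_i]\!]$. We define two notions by induction on $\rho$.

- A *sampling* for $\rho$ is a linear map $s:Y\to\mathbb R^m$ whose components have the form $\vec y\mapsto y_i\,\vec c$, with $\vec c$ a tuple of finite elements.
- A *finite element* of $\rho$ is a function $g\circ s$, with $s$ a sampling and $g$ a polynomial.

The finite elements of $\mathsf R$ are the real numbers. Samplings can be concatenated, so the finite elements of a type form a vector space. Each sampling gives a smooth linear map
$$\iota_s:C^\infty(\mathbb R^m)\to[\![\rho]\!],\qquad\phi\mapsto\phi\circ s,$$
whose image grows when components are added to $s$.

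**Lemma 3.2 (Density).** *If a smooth function on $\mathbb R^a\times[\![\rho]\!]^b$ vanishes on $\mathbb R^a\times(\operatorname{im}\iota_s)^b$ for every sampling $s$, then it is zero.*

Fix a sampling $s$ for $\sigma$, and a presentation $g\circ s'$ of each finite element. Let $\gamma$ assign finite elements to the free variables of $M$ other than the oracles. Define a first-order term $M^\gamma$ by structural recursion:
$$\begin{aligned}
g(\vec M)^\gamma&=g(\vec M^\gamma),\\
(y\,\vec N)^\gamma&=g\big(s'(\vec N)^\gamma\big)\qquad\text{if }\gamma(y)=g\circ s',\\
(\Phi_j\,\vec N)^\gamma&=\phi_j\big(s(\vec N)^\gamma\big).
\end{aligned}$$
Here $s'(\vec N)^\gamma$ has one entry for each component of $s'$. For the component $\vec y\mapsto y_i\vec c$, where $N_i=\lambda\vec z.M_i$, the entry is $M_i^{\gamma[\vec z\mapsto\vec c]}$. When $\gamma$ is empty we write $M^s$.

**Lemma 3.3 (Unfolding).** *$M^s(\phi_0,\dots,\phi_p)=M(\iota_s\phi_0,\dots,\iota_s\phi_p)$. Unfolding sends calls to calls, does not increase depth, and commutes with renaming of oracles.*

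*Proof.* Each claim follows by induction on $M$, for all $\gamma$ at once. The three clauses evaluate $M$ with $\gamma(y)$ in place of $y$ and $\phi_j\circ s$ in place of $\Phi_j$. Only the third creates a call. ∎

### 3.3 Conquer: Damping the Calls

Take fresh real variables $t_0,t_1,\dots$. The *damped* term $\widetilde M$ is defined by
$$\widetilde{\Phi_j\vec N}=(1-t_j)\,\Phi_j\vec N^{[j]}+t_j\,\Phi_j\widetilde{N}_1\cdots\widetilde N_k,$$
with damping commuting with all other term formers.

If all $t_j$ equal $1$, then $\widetilde M=M$. If all oracles have the same value, induction shows that $\widetilde M=M$ for all values of the $t_j$. We let unfolding leave the $t_j$ untouched. Since unfolding commutes with renaming, induction also gives
$$(\widetilde M)^\gamma=\widetilde{M^\gamma}. \tag{3}$$

For $K$ as in (2), regard $\widetilde K$ as a function of the $p+1$ pairs $(t_j,\Phi_j)$. Then $\operatorname{Alt}\widetilde K$ is a $p$-form on $\mathbb R\times[\![\sigma]\!]$. Damping acts on syntax, so we must show that this form depends only on $\operatorname{Alt}K$.

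**Lemma 3.4 (Damping).** *If $\operatorname{Alt}K=0$, then $\operatorname{Alt}\widetilde K=0$.*

*Proof.* First let $K$ be first-order, with oracles in $E=C^\infty(\mathbb R^m)$. For each of the finitely many calls $\phi_j(u)$ in $K$, let $\bar u(\phi)=u(\phi,\dots,\phi)\in\mathbb R^m$. Each set $\{\bar u=\bar u'\}$ is closed, so its boundary is closed and nowhere dense. Let $U\subseteq E$ be the dense open complement of these boundaries.

Fix $\phi_*\in U$ and $t_*\in\mathbb R$. Let $z_1,\dots,z_r$ be the distinct values of the $\bar u(\phi_*)$. For each $a$, choose one of the functions $\bar u$ with $\bar u(\phi_*)=z_a$, and call it $w_a$. Since $\phi_*\in U$, every $\bar u$ with this value agrees with $w_a$ near $\phi_*$.

Take smooth cutoffs $\chi_a$ with disjoint supports, with $\chi_a=1$ near $z_a$. They need not be primitives. Define a smooth map $h:\mathbb R\times E\to E$ by
$$h(t,\phi)=\phi+(1-t)\sum_a\chi_a\cdot\big(\phi(w_a(\phi))-\phi\big).$$
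For $z$ near $z_a$ we have
$$h(t,\phi)(z)=(1-t)\,\phi(w_a(\phi))+t\,\phi(z). \tag{4}$$

We claim that every subterm $M$ of $K$ satisfies
$$M\big(h(t_0,\phi_0),\dots,h(t_p,\phi_p)\big)=\widetilde M$$
whenever all the $(t_j,\phi_j)$ are near $(t_*,\phi_*)$. We argue by induction. The step for a primitive is clear.

Consider a call $\phi_j(u)$ with $\bar u(\phi_*)=z_a$. By induction its argument evaluates to $\widetilde u$. This equals $z_a$ when all oracles are $\phi_*$, so it stays near $z_a$. By (4), the call evaluates to
$$(1-t_j)\,\phi_j(w_a(\phi_j))+t_j\,\phi_j(\widetilde u).$$
Since $w_a(\phi_j)=\bar u(\phi_j)=u^{[j]}$ near $\phi_*$, the claim follows.

The value of $\operatorname{Alt}$ at a point depends only on the germ at the corresponding diagonal point. So (A2) gives $\operatorname{Alt}\widetilde K=h^*\operatorname{Alt}K=0$ at $(t_*,\phi_*)$. As $U$ is dense, $\operatorname{Alt}\widetilde K=0$.

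Now let $K$ be general. For every sampling $s$, we have $\operatorname{Alt}K^s=\iota_s^*\operatorname{Alt}K=0$. The first-order case and (3) give $(\mathrm{id}\times\iota_s)^*\operatorname{Alt}\widetilde K=0$. Lemma 3.2 finishes the proof. ∎

Damping commutes with linear combinations of terms. Hence $\omega=\operatorname{Alt}K\mapsto\widetilde\omega=\operatorname{Alt}\widetilde K$ is a well-defined linear map. Damping also commutes with the shift $K\mapsto K^+$, so (A3) gives $\widetilde{d\omega}=d\widetilde\omega$.

For $\omega\in\mathcal A^p(\sigma)$ with $p\ge1$, put
$$I\omega(\Phi)(V_1,\dots,V_{p-1})=\int_0^1\widetilde\omega(t,\Phi)\big((1,0),(0,V_1),\dots,(0,V_{p-1})\big)\,dt,$$
and put $I\omega=0$ for $p=0$. The integrand turns out to be polynomial in $t$, so this integral does not leave the language.

**Lemma 3.5 (Definability of the homotopy).** *$I$ maps $\mathcal A^p(\sigma)$ into $\mathcal A^{p-1}(\sigma)$, and it vanishes on $\mathcal A^1(\sigma)$.*

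### 3.4 Combine

Let $\mathcal B^p(\sigma)$ consist of the forms $q^*\alpha$, where $q$ is an $n$-tuple of elements of $Q_\sigma$ and $\alpha\in\mathcal A^p(\mathsf R^n)$. These spaces form a subcomplex of $\mathcal A(\sigma)$. The next result needs neither integration nor unique continuation.

**Proposition 3.6.** *For curried $\sigma$, the inclusion $\mathcal B(\sigma)\subseteq\mathcal A(\sigma)$ induces an isomorphism on cohomology. Moreover, if $p=1$, $K$ is as in (2), and $\operatorname{Alt}K$ is closed, then*
$$\operatorname{Alt}K=q^*\Big(\sum_{i:\,j(i)=1}\partial_iG\,dz_i\Big). \tag{5}$$

*Proof.* Let $\Pi\omega$ be the restriction of $\widetilde\omega$ to $t=0$. The map $\Pi$ commutes with $d$. The restriction of $\widetilde\omega$ to $t=1$ is $\omega$. The classical homotopy formula therefore gives
$$\omega-\Pi\omega=dI\omega+Id\omega. \tag{6}$$
It applies here because each instance of it involves only a finite-dimensional subspace of $[\![\sigma]\!]$.

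Let $\omega=\operatorname{Alt}K$ with $K$ as in (2). When all $t_j$ are zero, $\widetilde M_i=q_i(\Phi_{j(i)})$. So $\widetilde K$ becomes $L\circ q^{p+1}$, where
$$L(z^0,\dots,z^p)=G\big(z_1^{j(1)},\dots,z_n^{j(n)}\big).$$
By (A2), $\Pi\omega=q^*\operatorname{Alt}L\in\mathcal B^p(\sigma)$.

Conversely, any element of $\mathcal B^p(\sigma)$ is $\operatorname{Alt}K$ for a term $K=L(q(\Phi_0),\dots,q(\Phi_p))$ with $L\in\mathcal F$. Each outermost call of this term mentions a single oracle, so damping at $t=0$ leaves it unchanged. Thus $\Pi$ is the identity on $\mathcal B(\sigma)$. By (6) and Lemma 3.5, it induces the inverse of the inclusion on cohomology.

For a closed 1-form the right side of (6) is zero. Hence $\omega=q^*\operatorname{Alt}L$, which is (5). ∎

Unique continuation is used only in the following lemma.

**Lemma 3.7 (Independence of calls).** *Suppose $\mathcal F$ has unique continuation, and let $q=(q_1,\dots,q_n)$ consist of distinct elements of $Q_\sigma$. Then $q^*$ is injective on $\mathcal A^p(\mathsf R^n)$.*

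*Proof.* By Lemma 3.2 and concatenation, there is a sampling $s$ for which the functions $q_i\circ\iota_s$ are distinct. By Lemma 3.3 they are first-order calls to one oracle $\phi\in C^\infty(\mathbb R^m)$.

List these calls and all the calls inside them, innermost first, as
$$y_l=\phi\big(g_l(y_1,\dots,y_{l-1})\big),\qquad l=1,\dots,N,$$
where $g_l$ has components in $\mathcal F$. Whenever a new $g_l$ equals an earlier one as a function of free real variables, reuse the earlier entry instead of adding a new one. The $g_l$ are then pairwise distinct as maps $\mathbb R^N\to\mathbb R^m$.

By unique continuation, the sets $\{g_l\ne g_{l'}\}$ for $l\neq l'$ are open and dense. Choose $z_*$ in all of them. Take smooth $\chi_l$ equal to $1$ near $g_l(z_*)$ and to $0$ near $g_{l'}(z_*)$ for $l'\ne l$. Put $\phi_z=\sum_lz_l\chi_l$. For $z$ near $z_*$, induction on $l$ gives
$$y_l(\phi_z)=\phi_z(g_l(z))=z_l.$$

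The $q_i\circ\iota_s$ are $n$ different entries of the list. Freezing the other coordinates of $z$, we obtain a smooth section of $q$ over a nonempty open subset of $\mathbb R^n$. If $q^*\alpha=0$, then $\alpha$ vanishes on that subset. By unique continuation, $\alpha=0$. ∎

**Theorem 3.8 (Definable Poincaré Lemma).** *Suppose $\mathcal F$ has unique continuation.*

1. *For curried $\sigma$,*
$$H^p(\sigma)\;\cong\;\varinjlim_{S\subseteq Q_\sigma\ \mathrm{finite}}H^p(\mathsf R^S),$$
*where the transition maps are pullbacks along coordinate projections.*
2. *If $H^p(\mathsf R^n)=0$ for all $n$, then $H^p(\sigma)=0$ for all simple $\sigma$.*
3. *If $\mathcal F$ is also integration-closed, then $H^p(\sigma)=0$ for all simple $\sigma$ and all $p\ge1$.*

*Proof.* A tuple of calls with repetitions is a linear function of the tuple without them. So by Lemma 3.7, $\mathcal B(\sigma)$ is the direct limit of the complexes $\mathcal A(\mathsf R^S)$. Cohomology commutes with direct limits, and Proposition 3.6 gives part 1. Part 2 follows by Lemma 3.1.

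For part 3, the radial primitive of a closed $p$-form on $\mathbb R^n$ has coefficients built from the coordinates and integrals $\int_0^1t^{p-1}g(tz)\,dt$, where $g$ is a coefficient of the form. These integrals lie in $\mathcal F$, so part 2 applies. ∎

In degree one the potential can be read off the term, with no need to decide which calls are equal.

**Corollary 3.9.** *Suppose $\mathcal F$ is integration-closed and has unique continuation. Let $\sigma$ be curried, and let $\omega=\operatorname{Alt}K$ be a closed 1-form, with $K$ as in (2). Then $\omega=d(G^\sharp\circ q)$, where $G^\sharp$ is the primitive*
$$G^\sharp(z)=\int_0^1\sum_{i:\,j(i)=1}z_i\,(\partial_iG)(tz)\,dt.$$

*Proof.* Write (5) as $\omega=q^*\alpha$. Write $q=\Delta\circ q'$, where $q'$ has no repetitions and $\Delta$ is linear. By Lemma 3.7, $\Delta^*\alpha$ is closed. As $\Delta$ is linear, the potential (1) of $\Delta^*\alpha$ is $G^\sharp\circ\Delta$. Pull back along $q'$. ∎

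**Example 3.10.** In Example 2.4 we have $G(z_1,z_2)=z_1+z_2$ and $q_1=q_2=f(f(0))$. Only the first call is headed by $f_1$. So $G^\sharp(z)=z_1$, and the potential is $f(f(0))$.

## 4 Closed Forms That Are Not Gradients of Programs

In Sections 4.1–4.3, $\mathcal F$ is integration-closed, contains $\sin$, and lacks unique continuation.

We divide a half-plane into infinitely many cones with a common vertex. The potential will have to determine which cone contains a given point near the vertex. Its gradient will only have to test one cone at a time.

### 4.1 Primitives That Test Cones

**Lemma 4.1.** *Some $\theta\in\mathcal F$ is zero on $(-\infty,0]$ and positive on $(0,\infty)$.*

*Proof.* Restrict a counterexample to unique continuation to a suitable line. This gives a primitive $g$ of one variable that vanishes near $0$ and has $g(1)\ne0$. Then $h(t)=\int_0^tg^2$ is zero on $[0,c]$ and positive on $(c,\infty)$, for some $c>0$.

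The function $\sin(u)/u=\int_0^1\cos(tu)\,dt$ is a primitive. Hence so is $S(t)=\int_0^t(\sin(u)/u)^2\,du$. It has the sign of $t$, and $|S|<\pi/2$. Take $\theta(t)=h(c+cS(t)/2)$. ∎

Define the primitives
$$\beta(t)=C\,\theta(\sin2\pi t),\qquad\ell(t)=\int_0^t\beta(u+\tfrac12)\,du,\qquad\delta(u)=\frac{\theta(1-u^2)}{\theta(1)},$$
with $C$ chosen so that $\int_0^1\beta=1$. The function $\beta$ is positive on the intervals $(k,k+\frac12)$, $k\in\mathbb Z$, and zero elsewhere. The function $\ell$ equals $k$ on $[k,k+\frac12]$. The function $\delta$ is $1$ at $0$ and $0$ at the other integers.

For $k\in\mathbb Z$, the primitive
$$\kappa(x,y,k)=\theta(x-ky)\,\theta((k+1)y-x)$$
is positive on the open cone $C_k=\{ky<x<(k+1)y\}$ and zero elsewhere. These cones are pairwise disjoint. Put
$$\begin{aligned}
a(x,y,z)&=\int_0^z\beta(u)\,\kappa(x,y,\ell(u))\,du,\\
b(x,y,z,t)&=\int_0^z\beta(u)\,\kappa(x,y,\ell(u))\,\delta(\ell(u)-\ell(t))\,du.
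\end{aligned}$$
Both are primitives. Since $\ell(u)$ is an integer wherever $\beta(u)\neq0$, they have the following properties.

- **(i)** If $(x,y)$ lies in no cone, then $a(x,y,z)=0$.
- **(ii)** If $(x,y)\in C_k$, and $0\le k<N$ with $N$ an integer, then $a(x,y,N)>0$.
- **(iii)** Let $t\in[k,k+\frac12]$. Then $b(x,y,z,t)=a(x,y,z)$ if $(x,y)\in C_k$, and $b(x,y,z,t)=0$ otherwise.

### 4.2 The Form and Its Potential

For $f:\mathsf R\Rightarrow\mathsf R$, consider the programs
$$x=f(-1),\qquad y=f(-2),\qquad z=f(-3),$$
$$T=f(a(x,y,z))-f(0),\qquad B=f(b(x,y,z,T))-f(0).$$
Together they make six calls. For each real polynomial $\psi$ with $\psi(0)=0$, define
$$\omega_\psi=B\,\beta(T)\,\psi(\ell(T))\,dT\ \in\ \mathcal A^1(\mathsf R\Rightarrow\mathsf R).$$

Let $\beta_k$ be the smooth function equal to $\beta$ on $[k,k+\frac12]$ and to zero elsewhere. Define
$$F_\psi(f)=\begin{cases}\psi(k)\displaystyle\int_0^{T}u\,\beta_k(u)\,du&\text{if }(x,y)\in C_k,\\[2mm]0&\text{if }(x,y)\text{ lies in no cone.}\end{cases}$$

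**Lemma 4.2.** *$F_\psi$ is smooth and $dF_\psi=\omega_\psi$. In particular, $\omega_\psi$ is closed.*

*Proof.* By (i), $T=0$ when $(x,y)$ lies in no cone. So $C^\infty(\mathbb R)$ is covered by the open sets $\{|T|<\frac12\}$ and $\{(x,y)\in C_k\}$, $k\in\mathbb Z$.

Since $\psi(0)=0$, the functions $\psi(k)\beta_k$ and $\beta\cdot(\psi\circ\ell)$ all vanish on $(-\frac12,\frac12)$. Hence $F_\psi$ and $\omega_\psi$ are both zero on $\{|T|<\frac12\}$.

On $\{(x,y)\in C_k\}$, the function $F_\psi$ is smooth, with differential $\psi(k)\,T\beta_k(T)\,dT$. If $\beta(T)=0$, this differential and $\omega_\psi$ both vanish. Otherwise $T\in(k',k'+\frac12)$ for an integer $k'$. By (iii), $B=T$ if $k'=k$, and $B=0$ if $k'\ne k$. In both cases $\omega_\psi=\psi(k)\,T\beta_k(T)\,dT$. ∎

### 4.3 A Lower Bound on Calls

An *$n$-query scheme* maps $f\in C^\infty(\mathbb R)$ to $G(w_1,\dots,w_n)$, where
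$$w_i=f^{(r_i)}\big(g_i(w_1,\dots,w_{i-1})\big).$$
Here $r_i\ge0$, the $g_i$ are arbitrary functions, and $G:\mathbb R^n\to\mathbb R$ is continuous. Every program $(\mathsf R\Rightarrow\mathsf R)\to\mathsf R$ is such a scheme, with all $r_i=0$: list the calls of its normal form, innermost first.

**Lemma 4.3.** *If $\psi\ne0$, then no query scheme computes $F_\psi$.*

*Proof.* Suppose an $n$-query scheme does. Fix integers $0\le k<N$. For $\varepsilon>0$, put $x=\varepsilon(k+\frac12)$ and $y=\varepsilon$. Then $(x,y)\in C_k$, and $a_*=a(x,y,N)$ is positive by (ii).

Let $f_*$ be the discontinuous function with values $x,y,N,N$ at $-1,-2,-3,a_*$ respectively, and value $0$ elsewhere. Run the scheme, answering queries with $r_i=0$ by $f_*$ and all other queries by $0$. Let $Z$ be the finite set consisting of the queried points and $-3,-2,-1,0,a_*$.

Choose a smooth $f$ that is constant and equal to $f_*(u)$ near each $u\in Z$. The run of the scheme on $f$ is the run just described. For this $f$ we have $T=N$, so
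$$G(w)=F_\psi(f)=\psi(k)(k+\mu),\qquad\text{where }\mu=\int_0^1u\,\beta(u)\,du.$$

Every answer $w_i$ lies in $\{0,x,y,N\}$. Along some sequence $\varepsilon\to0$, the vector $w$ therefore converges to a point of $\{0,N\}^n$. By continuity,
$$\psi(k)(k+\mu)\in G(\{0,N\}^n)\qquad\text{for all }0\le k<N.$$
So for every $N$, the nonconstant polynomial $\psi(k)(k+\mu)$ takes at most $2^n$ values on $\{0,\dots,N-1\}$. This is impossible. ∎

Continuity of $G$ is essential, since $F_\psi$ is a function of $x$, $y$ and $T$. That function has discontinuities at triples $(0,0,N)$, which inputs can approach but never produce.

### 4.4 The Dichotomy

**Theorem 4.4.** *Let $\mathcal F$ be integration-closed and contain $\sin$. Let $\sigma$ be a simple type containing an arrow. The following are equivalent.*

1. *$\mathcal F$ has unique continuation.*
2. *$H^p(\tau)=0$ for every simple $\tau$ and every $p\ge1$.*
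3. *Every closed 1-form on $\sigma$ that is definable in the pullback language is the gradient of a program.*
4. *$H^1(\sigma)$ is finite-dimensional.*

*Proof.* Theorem 3.8 gives 1 ⇒ 2. By Proposition 2.3, statement 3 says that $H^1(\sigma)=0$. So 2 ⇒ 3 ⇒ 4.

Suppose statement 1 fails. By Lemma 4.2, $\psi\mapsto[\omega_\psi]$ is a linear map into $H^1(\mathsf R\Rightarrow\mathsf R)$. If $\omega_\psi=dP$ for a program $P$, then $F_\psi-P$ is constant, so $F_\psi$ is a program. Lemma 4.3 then forces $\psi=0$. Hence the map is injective, and $H^1(\mathsf R\Rightarrow\mathsf R)$ is infinite-dimensional. By Lemma 3.1, so is $H^1(\sigma)$. ∎

**Example 4.5.** Let $(M_k)$ be increasing and log-convex, with $M_0=1$ and $\sup_{k\ge1}(M_{k+1}/M_k)^{1/k}<\infty$. The Denjoy–Carleman class consists of the smooth $g$ that satisfy, on each compact set, $|\partial^\alpha g|\le C^{|\alpha|+1}|\alpha|!\,M_{|\alpha|}$ for some $C$ and all $\alpha$. It contains the analytic functions and is closed under composition and differentiation [17]. Differentiating under the integral shows that it is integration-closed. By the Denjoy–Carleman theorem [17], it has unique continuation exactly when
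$$\sum_k\frac{M_k}{(k+1)M_{k+1}}=\infty.$$
So the divergence of this series decides whether every closed definable 1-form on $\mathsf R\Rightarrow\mathsf R$ is the gradient of a program.

## 5 Related Work

### 5.1 Poincaré Lemmas

**In models.** The Poincaré lemma for all smooth forms on a convenient vector space is classical [10]. Ehrhard [5] derived a version for models of differential linear logic with antiderivatives, and Cockett and Lemay [3] developed the categorical theory. Lemay [11] proved that convenient vector spaces have antiderivatives.

These results produce a morphism of the model, essentially by formula (1). Theorem 3.8 produces a term of a language that has no integration operator on its arguments. Theorem 4.4 shows that the first conclusion does not imply the second, even when the language has all first-order antiderivatives.

**In syntax.** Ehrhard [5] also computes antiderivatives of finite resource terms. Such terms are polynomial in their variables, so the radial integral amounts to dividing by a degree. The variational complex [14] is likewise contracted by scaling, because its functions are evaluated at a point that does not depend on them. Neither situation covers a nested call such as $f(f(0))$.

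### 5.2 Differentiable Programming Languages

**Higher-order AD.** The language and its interpretation are due to Mak and Ong [12], and the differential structure of the model to Blute, Ehrhard and Tasson [2]. Correctness theorems for higher-order AD [7, 12, 18] go from programs to derivatives. We know of no earlier description of the definable forms that are gradients at higher types. The language $\lambda_S$ [16] has integration as a higher-order primitive, which our hypothesis on $\mathcal F$ does not provide.

**Stop-gradients.** Balduzzi et al. [1] observe that every smooth Euclidean vector field is a gradient computed with stop-gradients. Proposition 2.3 is a counterpart for definable forms at all simple types. Shen et al. [15] use the symmetry test to show that several stop-gradient updates on function spaces are not gradients, and recall Vainberg's converse, which is formula (1). Our results concern finite programs that pass this test.

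**Techniques.** The map $\operatorname{Alt}$ is classical [4]. Lemma 3.2 follows the pattern of the density theorem of Kleene and Kreisel [8, 9] and its real-valued version by Normann [13]. Realising distinct terms by a suitably chosen input, as in Lemma 3.7, is familiar from completeness proofs such as Friedman's [6]. To our knowledge, the damping homotopy and the construction of Section 4 are new.

## 6 Conclusion and Future Directions

We asked which definable 1-forms on a simple type are gradients of programs. For integration-closed primitives with unique continuation, they are exactly the closed ones, and the corresponding statement holds in every positive degree (Theorem 3.8). For integration-closed primitives that contain sine and lack unique continuation, closedness is insufficient at every simple type with an arrow (Theorem 4.4).

**Future Directions.** Three cases remain open. We have not determined $H^p(\sigma)$ for $p\ge2$ when unique continuation fails. We do not know whether sine can be omitted from Theorem 4.4. Finally, one could allow covectors to be applied to vectors, so that derivatives of an argument become ordinary numbers. Lemma 4.3 already allows derivative queries, but the damping homotopy would need to be replaced, because derivatives could then determine where later calls are made.

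## Appendix A: Proofs

### A.1 Proof of Proposition 2.3

Let $\Lambda$ be the simply-typed λ-calculus with products whose base types are $\mathsf R$ and all the dual types. Its constants are the primitives and the following *dual constants*:

- the covectors $\mathbf r^*$;
- zero, addition and subtraction at each dual type;
- $\mathsf{pb}:(\rho\Rightarrow\rho')\Rightarrow\rho\Rightarrow\rho'^*\Rightarrow\rho^*$, for all $\rho,\rho'$.

Every term of the full language has the same denotation as a term of $\Lambda$. Zero, sums and differences extend pointwise to all types. Jacobians of primitives are built from primitives. The pullback of $\omega$ along $h$ is $\lambda a.\,\mathsf{pb}\,h\,a\,(\omega(h\,a))$. The dual map along a linear $h$ is $\mathsf{pb}\,h\,0$.

*Terms of simple type.* Define the erasure $|\cdot|$ by replacing each dual type with $\mathsf R$, and each dual constant with the zero of its erased type. Consider the logical relation between $[\![\rho]\!]$ and $[\![\,|\rho|\,]\!]$ that is equality at $\mathsf R$ and relates everything at dual types.

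Each constant is related to its erasure. For a dual constant this holds because its result type is a dual type. By the fundamental lemma of logical relations, every term without free variables is related to its erasure, which is plain. At simple types the relation is equality, by induction. Hence every such term of simple type has the same denotation as a plain term. This proves the first claim.

*1-forms.* Let $x:\sigma$. We claim that for each β-normal term $\xi:\rho^*$ of $\Lambda$, with no free variable except $x$, there is a term $P_\xi:\rho\Rightarrow\mathsf R$, with no free variable except $x$, such that $\xi=DP_\xi(0)$.

Since $\sigma$ contains no dual, $\xi$ cannot be headed by $x$. So it is a fully applied dual constant, and we use induction. For $0$ and $\mathbf r^*$, take zero and the corresponding linear polynomial. For a sum or difference, take the sum or difference. For $\xi=\mathsf{pb}\,h\,a\,\xi'$, the chain rule shows that we may take
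$$P_\xi=\lambda v.\,P_{\xi'}\big(h(a+v)-h\,a\big).$$

Given $\omega:\Omega\sigma$, apply the claim to the normal form $\xi$ of $\omega\,x$. The term $K=\lambda x\,y.\,P_\xi(y-x)$ has simple type, so it denotes a program. By construction $\omega=\operatorname{Alt}K$.

Conversely, for a program $K$, the term $\lambda x.\,\mathsf{pb}\,(\lambda y.K(x,y))\,x\,1^*$ denotes $\operatorname{Alt}K$. ∎

### A.2 Proof of Lemma 3.1

The relation $\lhd$ is transitive, and is preserved by $\times$ and $\Rightarrow$ in both arguments. For the first claim it therefore suffices to treat a product of curried types $\vec\rho\Rightarrow\mathsf R$ and $\vec\rho\,'\Rightarrow\mathsf R$. Send $(f,g)$ to
$$\lambda\vec y\,\vec y\,'\,t.\ (1-t)\,f\,\vec y+t\,g\,\vec y\,'.$$
We recover $f$ and $g$ by taking $t=0$ and $t=1$, with zero for the unused arguments.

For the second claim, $\sigma_i\lhd\sigma_1\times\sigma_2$ by padding with zero. Also $\sigma_2\lhd(\sigma_1\Rightarrow\sigma_2)$, by constant functions and evaluation at zero. So $\mathsf R\lhd\tau$ for every simple $\tau$, and hence $(\mathsf R\Rightarrow\mathsf R)\lhd(\sigma_1\Rightarrow\sigma_2)$. A simple type containing an arrow is an iterated product with an arrow type as one factor. ∎

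### A.3 Proof of Lemma 3.2

*Step 1.* Let $E=C^\infty(\mathbb R^m)$. Let $\mathcal Q\subseteq C^\infty(E,E)$ consist of the operators $g\mapsto\sum_lg(z_l)\,\psi_l$, where the sum is finite and the $\psi_l$ are polynomials. We show that $\mathrm{id}\in\overline{\mathcal Q}$. This is trivial for $m=0$, so let $m\ge1$.

Polynomials are dense in $E$, and the operator depends smoothly on the $\psi_l$. So $\overline{\mathcal Q}$ contains all such operators with smooth $\psi_l$.

Next let $Jg(x)=\int k(x,z)g(z)\,dz$, where $k$ is smooth and vanishes for $z$ outside a fixed compact set. Let $J_n$ be its Riemann sum on the grid $\frac1n\mathbb Z^m$. Then $J_n\in\overline{\mathcal Q}$. For fixed $g$, each derivative of $(J_n-J)g$ is $O(1/n)$ uniformly on compact sets, by the mean value theorem. By (C3), $J\in\overline{\mathcal Q}$.

Finally choose a compactly supported smooth $\chi$ with $\chi(0)=1$ and $\int\chi=1$. Put
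$$J_\varepsilon g(x)=\int\chi(y)\,\chi\big(\varepsilon(x+\varepsilon y)\big)\,g(x+\varepsilon y)\,dy.$$
This is a smooth curve of operators, equal to the identity at $\varepsilon=0$. For $\varepsilon\ne0$ the kernel is $|\varepsilon|^{-m}\chi((z-x)/\varepsilon)\,\chi(\varepsilon z)$, which is of the kind just treated. Hence $\mathrm{id}\in\overline{\mathcal Q}$.

*Step 2.* For curried $\rho$, let $\mathcal C_\rho$ consist of the operators $F\mapsto\sum_lF(\vec c_l)\,c'_l$, where the sum is finite and all the $\vec c_l$ and $c'_l$ are finite elements. We show by induction on $\rho$ that $\mathrm{id}\in\overline{\mathcal C_\rho}$ in $C^\infty([\![\rho]\!],[\![\rho]\!])$. For $\rho=\mathsf R$, the identity belongs to $\mathcal C_\rho$.

Let $\rho=\rho_1\Rightarrow\dots\Rightarrow\rho_k\Rightarrow\mathsf R$, and take $\pi_i\in\mathcal C_{\rho_i}$. The product $\pi=\pi_1\times\dots\times\pi_k$ factors as $e\circ s$. Here $s:Y\to\mathbb R^m$ is a sampling, and $e$ is a linear map whose values are tuples of finite elements. For $Q\in\mathcal Q$, the operator
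$$F\mapsto Q(F\circ e)\circ s=\sum_lF(e\,z_l)\,(\psi_l\circ s)$$
lies in $\mathcal C_\rho$. The left side depends smoothly on $Q\in C^\infty(E,E)$, by (C1). So Step 1 shows that $F\mapsto F\circ\pi$ lies in $\overline{\mathcal C_\rho}$.

This last operator depends smoothly on each $\pi_i$. By the induction hypothesis, we may replace $\pi_1,\dots,\pi_k$ by identities, one at a time, and remain in $\overline{\mathcal C_\rho}$. Hence $\mathrm{id}\in\overline{\mathcal C_\rho}$.

*Step 3.* Evaluation at a fixed $F$ is continuous and maps $\mathcal C_\rho$ to finite elements. So the finite elements are dense in $[\![\rho]\!]$.

Any $b$ finite elements lie in a common $\operatorname{im}\iota_s$, so the given function vanishes whenever its last $b$ arguments are finite. By density, applied to one argument at a time, it vanishes everywhere. ∎

### A.4 Proof of Lemma 3.5

Let $\omega=\operatorname{Alt}K$, with $K$ normal of depth $\nu$. Substitute $\Phi_0=\Phi$ and $\Phi_j=\Phi+\varepsilon_jV_j$ for $1\le j\le p$. For $S\subseteq\{1,\dots,p\}$, let $\partial_S$ denote $\prod_{j\in S}\partial_{\varepsilon_j}$ evaluated at $\varepsilon=0$.

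*Claim.* $\partial_S\widetilde K$ is a polynomial in $(t_0,\dots,t_p)$ of degree at most $|S|\nu$.

First let $K$ be first-order, and use induction on $K$. At $\varepsilon=0$ all oracles agree, so the value of every damped subterm is independent of $t$. This settles $S=\emptyset$. Now let $S\ne\emptyset$.

If $K=g(\vec M)$, the chain rule writes $\partial_S\widetilde K$ as a sum over the partitions of $S$. Each summand is a derivative of $g$, at a point independent of $t$, times one factor $\partial_{S'}\widetilde M_i$ for each block $S'$. The degrees add up to at most $|S|\nu$.

If $K=\phi_j(u)$, then $u$ has depth at most $\nu-1$. Apply the same argument to the smooth function $(\varepsilon_j,z)\mapsto(\phi+\varepsilon_jv_j)(z)$. It shows that $\partial_S\,\phi_j(\widetilde u)$ has degree at most $|S|(\nu-1)$. The term $\phi_j(u^{[j]})$ does not involve $t$. The factors $t_j$ and $1-t_j$ raise the degree by at most $1\le|S|$.

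For general $K$, every $t$-derivative of $\partial_S\widetilde K$ of order $|S|\nu+1$ is a smooth function of $(t,\Phi,\vec V)$. By (3), Lemma 3.3 and the first-order case, it vanishes whenever $\Phi$ and the $V_j$ lie in a common $\operatorname{im}\iota_s$. By Lemma 3.2 it is zero. This proves the claim.

For $1\le j\le p$ and real numbers $t,t'$, obtain $K_{j,t,t'}$ from $\widetilde K$ by setting
$$\Phi_j:=\Phi_0,\qquad t_j:=t',\qquad t_i:=t\quad(i\ne j).$$
This is a program in the remaining $p$ oracles, so $\operatorname{Alt}K_{j,t,t'}\in\mathcal A^{p-1}(\sigma)$. In the definition of $\operatorname{Alt}\widetilde K$, group the permutations by the slot $j$ that receives the vector $(1,0)$. This gives
$$I\omega=\sum_{j=1}^p(-1)^{j-1}\int_0^1\partial_{t'}\big|_{t'=t}\operatorname{Alt}K_{j,t,t'}\;dt.$$

By the claim with $S=\{1,\dots,p\}\setminus\{j\}$, each value of $\operatorname{Alt}K_{j,t,t'}$ is a polynomial in $(t,t')$ of degree at most $(p-1)\nu$. Such polynomials form a finite-dimensional space, whose dual is spanned by point evaluations. So on this space the functional
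$$P\mapsto\int_0^1(\partial_{t'}P)(t,t)\,dt$$
is a fixed finite linear combination of point evaluations.

Therefore $I\omega$ is a finite linear combination of forms $\operatorname{Alt}K_{j,t,t'}$, and it lies in $\mathcal A^{p-1}(\sigma)$. For $p=1$ the polynomials are constant, so $I\omega=0$. ∎
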